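# A short proof of the scalarization theorem for well-posed l-set optimization under variable order structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qu and Cheng related the well-posedness of an l-set optimization problem with variable cones to that of minimizing its gap function. We give a short, self-contained proof for objectives with cone-closed and cone-proper values, without their boundedness assumption. The set problem is well-posed exactly when the scalar problem is well-posed and has optimal value zero. The zero-value condition is used in the original proof but missing from the original statement, and an example shows that it cannot be omitted. Under semi-continuity assumptions, the same approach gives the metric characterization in complete spaces, and the well-posedness of convex problems with a constant direction vector and a nonempty compact solution set in locally compact linear metric spaces.

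*Keywords:* Well-posedness, l-set optimization, gap function, variable order structure, level set

## 1 Introduction

In set optimization, as proposed by Kuroiwa [1], the values of a set-valued objective are compared as whole sets. Such a problem is well-posed, roughly speaking, if increasingly accurate approximate solutions accumulate at exact ones. For a constant ordering cone, several versions of this property were studied by Zhang-Li-Teo [2], Gutiérrez-Miglierina-Molho-Novo [3] and Crespi-Kuroiwa-Rocca [4].

Qu-Cheng [5] let the cone depend on the decision variable. Their central result, Theorem 24 of [5], reduces well-posedness of the set problem to that of a scalar problem. Its proof passes through three auxiliary Gerstewitz-type functionals and four lemmas (Lemmas 3, 4, 7 and 23 there). These refer in turn to the arguments of one result of Gerth-Weidner [6] and three results of Hernández and Rodríguez-Marín [7]. We know of no other proof of the theorem.

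We replace this chain by two elementary facts: a closed half-line is determined by its endpoint, and a real topological vector space is connected. The complete proof consists of Lemma 2 and Theorem 7, and it uses no cited result.

The underlying ideas have precedents. For a fixed cone, the properties behind Lemma 2 are known from [7] and are collected by Han [8, Lemma 2.2]. The half-line argument is the usual one for functions with uniform sublevel sets; see [6] and Weidner [9, Theorem 1]. The final comparison of sequences is that of [5]. Our contribution is the direct route, the weaker hypotheses and one necessary correction. As printed, Theorem 24 of [5] is false in one direction, because it omits the condition that the scalar optimal value be zero, which its proof takes for granted. We prove the other direction in full, and the converse in every case in which it is true.

Throughout, $X$ is a nonempty closed subset of a Hausdorff space $\mathfrak X$, and $Y$ is a real Hausdorff topological vector space. For each $x\in X$ we are given a nonempty set $f(x)\subset Y$, a closed convex cone $C(x)\subset Y$ and a vector $e(x)\in-\operatorname{int}C(x)$. The l-set minimization and maximization problems, with the strong solutions considered in [5], are

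$$(lP)\qquad \text{find } x\in X \text{ with } f(y)\subset f(x)+C(x)\ \text{ for all } y\in X,$$

$$(lQ)\qquad \text{find } x\in X \text{ with } f(x)\subset f(y)+C(x)\ \text{ for all } y\in X.$$

They are compared with the scalar problem

$$(S)\qquad \text{minimize } \phi(x) \text{ subject to } x\in X,$$

whose optimal value is $\tilde u=\inf_X\phi$.

Section 2 defines $\phi$ and computes its level sets. Section 3 treats the metric characterization and the sufficient criteria. Section 4, which does not depend on Section 3, proves the main theorem. Section 5 deals with convex problems.

## 2 Preliminaries

For $t\in\mathbb R$ put $U_t(x)=te(x)+C(x)$. Since $C(x)+C(x)=C(x)$ and $C(x)-\delta e(x)\subset\operatorname{int}C(x)$ for $\delta>0$, we have

$$U_s(x)+U_t(x)=U_{s+t}(x),\qquad 0\in C(x)\subset\operatorname{int}U_\delta(x)\quad(\delta>0).\tag{1}$$

In particular, $U_t(x)$ increases with $t$.

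The two problems can be handled together. Let $(\Pi)$ denote either of them, and set

$$(A_{xy},B_{xy})=\begin{cases}(f(x),f(y))&\text{for }(lP),\\ (f(y),f(x))&\text{for }(lQ).\end{cases}$$

The approximate solution sets and the gap function are

$$L(t)=\{x\in X:\ B_{xy}\subset A_{xy}+U_t(x)\ \text{ for all }y\in X\},$$

$$\phi(x)=\sup_{y\in X}\,\inf\{t\in\mathbb R:\ B_{xy}\subset A_{xy}+U_t(x)\},\tag{2}$$

with $\inf\emptyset=+\infty$. The sets $L(t)$ increase with $t$, and $L(0)$ is the solution set of $(\Pi)$. In the notation of [5], $L(\varepsilon)$ is $\mathcal F^l(\varepsilon)$ or $\mathcal G^l(\varepsilon)$, and $\phi$ is $F$ or $G$. The inner infimum is written there as a minimum; we never need it to be finite.

**Definition 1** ([5]). *(i) A sequence $\{x_n\}$ is* approximating *for $(\Pi)$ if $x_n\in L(\varepsilon_n)$ for some real $\varepsilon_n\ge0$ with $\varepsilon_n\to0$. The problem $(\Pi)$ is* well-posed *if $L(0)\ne\emptyset$ and every approximating sequence has a subsequence converging to a point of $L(0)$.*

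*(ii) A sequence $\{x_n\}\subset X$ is* minimizing *for $(S)$ if $\phi(x_n)\to\tilde u$. The problem $(S)$ is* well-posed *if $\operatorname{argmin}\phi\neq\emptyset$ and every minimizing sequence has a subsequence converging to a point of $\operatorname{argmin}\phi$.*

Approximating sequences are called l-minimizing or l-maximizing in [5]. The main theorem needs two hypotheses:

(H1) $A_{xy}+C(x)$ is closed for all $x,y\in X$;

(H2) $f(x)+C(x)\ne Y$ for all $x\in X$.

Both are contained in assumption (B) of [5], which requires every $f(y)$ to be $C(x)$-closed, $C(x)$-proper and $C(x)$-bounded for every $x$.

**Lemma 2.** *Assume (H1).*

*(i) $L(t)=\{x\in X:\phi(x)\le t\}$ for every $t\in\mathbb R$.*

*(ii) If (H2) also holds, then $\phi\ge0$.*

**Proof:** (i) The set of numbers appearing in (2) is

$$T_{xy}=\bigcap_{b\in B_{xy}}\{t\in\mathbb R:\ b-te(x)\in A_{xy}+C(x)\}.$$

It is closed by (H1), and by (1) it contains every number larger than one of its elements. Hence $\inf T_{xy}\le t$ if and only if $t\in T_{xy}$. Requiring this for all $y$ gives (i).

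(ii) Suppose that $x\in L(-\delta)$ for some $\delta>0$, and put $K=f(x)+C(x)$. Taking $y=x$ gives $f(x)\subset f(x)+U_{-\delta}(x)$. Adding $U_\delta(x)$ to both sides and using (1), we get

$$K+U_\delta(x)=f(x)+U_\delta(x)\subset K.$$

As $U_\delta(x)$ is a neighborhood of $0$, the nonempty closed set $K$ is also open. Since $Y$ is connected, $K=Y$, contrary to (H2). □

## 3 Criteria for well-posedness of (lP) and (lQ)

A set-valued mapping $g$ is *upper semi-continuous* if $\{x:g(x)\subset V\}$ is open for every open $V$, and *lower semi-continuous* if $\{x:g(x)\cap V\neq\emptyset\}$ is open for every open $V$. In this section and in Section 5, (H2) is replaced by the following hypothesis:

(H3) $e$ is continuous, $C$ is upper semi-continuous, and $f$ is upper semi-continuous in the case of $(lP)$ and lower semi-continuous in the case of $(lQ)$.

For $(lP)$, (H1) and (H3) together are conditions (a1)-(a3) of [5]. For $(lQ)$, conditions (a2)-(a4) of [5] consist of (H3) and compactness of the values of $f$, and the latter implies (H1).

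**Lemma 3.** *Under (H1) and (H3), every $L(t)$ is closed. Moreover, the limit of any convergent subsequence of an approximating sequence belongs to $L(0)$.*

**Proof:** Let $z\in\operatorname{cl}L(t)\subset X$ and $\delta>0$, and put $V=\operatorname{int}U_\delta(z)$. By (1) and (H3), all $x\in X$ near $z$ satisfy $te(x)\in te(z)+V$ and $C(x)\subset V$, whence

$$U_t(x)\subset U_{t+2\delta}(z).$$

For $(lP)$, choose such an $x\in L(t)$ with $f(x)\subset f(z)+V$. Then for all $y$,

$$f(y)\subset f(x)+U_t(x)\subset f(z)+U_{t+3\delta}(z).$$

For $(lQ)$, given $b\in f(z)$, choose such an $x\in L(t)$ for which $f(x)$ meets $b-V$. Then for all $y$,

$$b\in f(x)+V\subset f(y)+U_t(x)+V\subset f(y)+U_{t+3\delta}(z).$$

In both cases $\phi(z)\le t+3\delta$. Since $\delta$ is arbitrary, $z\in L(t)$ by Lemma 2 (i).

An approximating sequence lies eventually in each closed set $L(\varepsilon)$ with $\varepsilon>0$. Its subsequential limits therefore lie in $\bigcap_{\varepsilon>0}L(\varepsilon)$, which is $L(0)$ by Lemma 2 (i). □

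**Remark 4.** A related result for a fixed cone is [8, Lemma 3.1]. For $(lP)$, the argument in [5] uses upper semi-continuity of $f+C$, which can fail under these hypotheses. For example, take $X=\mathbb R$, $f(x)=\{(x,0)\}$ and $C\equiv\mathbb R_+^2$. The open set $\{(u,v):u>-\exp(-v)\}$ contains $f(0)+C(0)$, but contains no $f(x)+C(x)$ with $x<0$. The proof above avoids this step.

For a subset $M$ of a metric space, the Kuratowski measure $\alpha(M)\in[0,+\infty]$ is the infimum of those $r>0$ for which finitely many sets of diameter less than $r$ cover $M$. The next result contains Theorems 13 and 14 of [5], without boundedness of $X$. Criteria of this kind go back to Furi-Vignoli [10], and the proof is the standard total boundedness argument.

**Theorem 5.** *Let $\mathfrak X$ be a metric space. If $(\Pi)$ is well-posed, then*

$$L(\varepsilon)\ne\emptyset\ \text{ for all }\varepsilon>0,\qquad\lim_{\varepsilon\downarrow0}\alpha(L(\varepsilon))=0.\tag{3}$$

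*Conversely, if $\mathfrak X$ is complete and (H1) and (H3) hold, then (3) implies that $(\Pi)$ is well-posed.*

**Proof:** Let $(\Pi)$ be well-posed. Then $L(\varepsilon)\supset L(0)\neq\emptyset$, and the limit in (3) exists by monotonicity. If it exceeds $2r$ for some $r>0$, no $L(1/n)$ is covered by finitely many balls of radius $r$. We can then choose $x_n\in L(1/n)$ at distance at least $r$ from $x_1,\dots,x_{n-1}$. This approximating sequence has no convergent subsequence, a contradiction.

Conversely, assume (3). Approximating sequences exist, and each has only finitely many terms outside any $L(\varepsilon)$ with $\varepsilon>0$. Each is therefore totally bounded, and has a convergent subsequence by completeness. By Lemma 3 the limit lies in $L(0)$, which is thus nonempty. □

**Theorem 6.** *Assume (H1), (H3) and $L(0)\ne\emptyset$, and consider the statements:*

*(i) $L(\varepsilon)$ is sequentially compact for some $\varepsilon>0$;*

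*(ii) $(\Pi)$ is well-posed;*

*(iii) $L(0)$ is sequentially compact.*

*Then (i) ⇒ (ii) ⇒ (iii). If $X$ is a locally compact metric space and $L(\varepsilon)$ is connected for every $\varepsilon>0$, the three statements are equivalent.*

**Proof:** An approximating sequence lies eventually in $L(\varepsilon)$, so Lemma 3 gives (i) ⇒ (ii). Every sequence in $L(0)$ is approximating, so (ii) ⇒ (iii).

For (iii) ⇒ (i), choose an open set $W\supset L(0)$ in $X$ with compact closure. The nested compact sets $L(\varepsilon)\cap\partial W$, $\varepsilon>0$, have intersection $L(0)\cap\partial W=\emptyset$, so one of them is empty. The corresponding $L(\varepsilon)$ is connected, meets $W$ and misses $\partial W$. Hence it lies in $W$ and, being closed, is compact. □

This gives Theorems 19 and 20 of [5], from which the boundary argument is taken. It also gives Theorems 15 and 16 of [5], with "compact" read as "sequentially compact". Outside metric spaces this reading is needed: when $f$, $C$ and $e$ are constant, well-posedness is exactly sequential compactness of $X$.

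## 4 Well-posedness of (lP)/(lQ) compared with that of (S)

We now prove the main theorem, using only Lemma 2.

**Theorem 7.** *Let $(\Pi)$ be $(lP)$ or $(lQ)$, let $\phi$ be given by (2), and assume (H1) and (H2). Then*

$$(\Pi)\text{ is well-posed}\iff(S)\text{ is well-posed and }\tilde u=0.$$

*In particular, if $(\Pi)$ has a solution, then $(\Pi)$ is well-posed if and only if $(S)$ is.*

**Proof:** By Lemma 2, $\phi\ge0$ and $L(0)=\{x:\phi(x)=0\}$. Thus $\tilde u=0$ whenever $(\Pi)$ has a solution. Both sides of the equivalence therefore imply $\tilde u=0$, and we may assume it. Then $\operatorname{argmin}\phi=L(0)$.

An approximating sequence satisfies $0\le\phi(x_n)\le\varepsilon_n\to0$, so it is minimizing. Conversely, delete from a minimizing sequence the finitely many terms with $\phi(x_n)=+\infty$. By Lemma 2 (i), what remains is approximating with $\varepsilon_n=\phi(x_n)$. So the two parts of Definition 1 impose the same requirement. □

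The condition $\tilde u=0$ cannot be removed, even under all the assumptions of [5, Theorem 24].

**Example 8.** Let $X=[-1,1]$, $Y=\mathbb R^2$, $C\equiv\mathbb R^2_+$, $e\equiv(-1,-1)$ and $f(x)=\{(x,-x)\}$. The cone is proper and the values are compact, so assumptions (A) and (B) of [5] hold. For either problem, $B_{xy}\subset A_{xy}+U_t(x)$ means $|x-y|\le t$. Hence $\phi(x)=1+|x|$, and $(S)$ is well-posed with $\tilde u=1$. But $L(0)=\emptyset$, so neither $(lP)$ nor $(lQ)$ is well-posed.

By Theorem 7, the equivalence printed in [5] fails precisely when $(S)$ is well-posed with positive optimal value.

## 5 Well-posedness in the convex case

Following [5], a set-valued mapping $g$ on a convex set is *convex-like* if

$$sg(x_1)+(1-s)g(x_2)\subset g(sx_1+(1-s)x_2)$$

for all $x_1,x_2$ and $s\in[0,1]$. It is *concave-like* if the reverse inclusion always holds.

Theorems 32 and 33 of [5] are proved there through scalarization and a theorem of Beer-Lucchetti [11] on quasi-convex functions. Convexity of the level sets, which is the idea behind that theorem, can be used directly. Assumptions (A) and (B) of [5] and uniqueness of the solution are then unnecessary.

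**Theorem 9.** *Let $X$ be a closed convex subset of a locally compact linear metric space. Assume that (H1) and (H3) hold, that $e$ is constant, and that*

*(i) in the case of $(lP)$, $f+C$ is convex-like;*

*(ii) in the case of $(lQ)$, $f$ is concave-like with convex values and $C$ is convex-like.*

*If the solution set of $(\Pi)$ is nonempty and compact, then $(\Pi)$ is well-posed.*

**Proof:** Let $x_1,x_2\in L(t)$, $s\in[0,1]$, $x=sx_1+(1-s)x_2$ and $y\in X$. In case (i),

$$\begin{aligned}f(y)&\subset sf(y)+(1-s)f(y)\\&\subset te+s(f+C)(x_1)+(1-s)(f+C)(x_2)\subset f(x)+U_t(x).\end{aligned}$$

In case (ii),

$$\begin{aligned}f(x)&\subset sf(x_1)+(1-s)f(x_2)\\&\subset sf(y)+(1-s)f(y)+te+sC(x_1)+(1-s)C(x_2)\subset f(y)+U_t(x).\end{aligned}$$

Thus every $L(t)$ is convex, hence connected, and Theorem 6 applies. □
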